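# On the Metric Property of Mini-batch Transportation: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch of Mini-batches Optimal Transport (BoMb-OT), due to Nguyen et al. (2022), compares two probability measures by coupling their mini-batches. Its main guarantee is that the population loss is a metric for every continuous metric between mini-batches. The existing proof relies on weak compactness, the Portmanteau theorem, an optimal plan, product test functions, and the gluing lemma. We give a short proof that needs none of these. Two compact sets yield the identity property, and one explicit mixture of product measures yields the triangle inequality. Beyond basic integration, the only result used is inner regularity. We also determine in which dimensions the approximation rates stated alongside the theorem are valid.

## 1. Introduction

Optimal transport (OT) is a standard way to compare probability measures (Villani, 2009; Peyré & Cuturi, 2019). On large data sets it is usually evaluated on mini-batches, and the resulting costs are averaged. This average is not a distance, since it can be positive between a measure and itself (Fatras et al., 2021). Nguyen et al. (2022) replaced the average by a second transport problem, whose points are the mini-batches. Their Theorem 3.3 states that the resulting population BoMb-OT is a metric.

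Two axioms require work. The first is the identity property. Nguyen et al. construct an optimal plan, observe that a plan of zero cost only rearranges mini-batches, and recover the measures by integrating products of test functions. For the ordinary Wasserstein distance, it is known that the optimal plan can be avoided. For instance, Dorlas & Savoie (2023, Section 8.3) compare a compact set with its metric neighborhood.

The second is the triangle inequality, for which three lines of work are relevant. The usual proof, followed by Nguyen et al., invokes the gluing lemma, which is normally derived from the disintegration theorem (Villani, 2009). Another uses Kantorovich duality (Golse, 2024). Duality also identifies the population BoMb-OT with $W_1$ when the mini-batch metric is $W_1$ (Bobbia et al., 2019, Theorem 2.3). The third, and the closest to ours, is that of Clément & Desch (2008), who avoid general disintegration by reducing to countably supported measures.

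**Contribution:** Our contributions are two-fold.

1. We prove the metric theorem in full, with no auxiliary lemma and no result from OT theory. The proof shortens two of the ideas above. For the identity property, we apply the compact-set argument directly to the event that an entire mini-batch lies in a given set. This treats permutations, product measures, and the unspecified mini-batch metric in one step. For the triangle inequality, we partition into small cells as Clément and Desch do, but only in the middle variable. The outer marginals then stay exact, so no discrete problem has to be solved and transferred back.

2. We revisit the approximation rates in Theorem 3.4 of Nguyen et al. They are correct in some dimensions and false in the others. We derive the correct cases from the metric theorem and give counterexamples for the rest.

**Organization:** Section 2 fixes the definitions. Section 3 states the results and compares the proofs, and Section 4 concludes. The complete proof of the metric theorem is Appendix A.1, which does not depend on the later appendices.

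**Notation:** Throughout, $\mathcal X$ is a nonempty Borel subset of a Polish space, such as $\mathbb R^N$, and all measures are Borel. We fix an integer $m\ge1$ and write $\mathcal Z:=\mathcal X^m$. A mini-batch $x=(x_1,\dots,x_m)\in\mathcal Z$ has the empirical measure $P_x:=\frac1m\sum_{i=1}^m\delta_{x_i}$. We write $\mu^{\otimes m}$ for the $m$-fold product of $\mu$, and $\Pi(\alpha,\beta)$ for the set of couplings, or plans, of $\alpha$ and $\beta$. When $\mathcal X\subset\mathbb R^N$ and $p\ge1$, the set $\mathcal P_p(\mathcal X)$ consists of the probability measures with finite $p$-th moment.

## 2. Background on batch of mini-batches optimal transport

We first recall the two usual metrics between mini-batches, and then the loss built from them.

### 2.1 Wasserstein and sliced Wasserstein distances

On $\mathcal P_p(\mathbb R^N)$, these distances are
$$
W_p(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\Big(\int\|u-v\|^p\,d\pi(u,v)\Big)^{1/p},\qquad
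SW_p(\mu,\nu):=\big(\mathbb E_\theta\, W_p^p(\theta\sharp\mu,\theta\sharp\nu)\big)^{1/p},
$$
where $\theta\sharp$ is the projection onto a uniformly random unit vector $\theta$. Projections are contractions, and $x_i$ can be matched with $y_i$. Hence
$$
SW_p(P_x,P_y)\le W_p(P_x,P_y)\le m^{-1/p}\sum_{i=1}^m\|x_i-y_i\|. \tag{1}
$$

### 2.2 Population and empirical BoMb-OT

Let $d$ be a finite nonnegative function on pairs of mini-batch measures, and put
$$c(x,y):=d(P_x,P_y),\qquad x,y\in\mathcal Z .$$

**Definition 2.1** (Population BoMb-OT; Nguyen et al., 2022). For probability measures $\mu,\nu$ on $\mathcal X$,
$$
\mathcal D_d^m(\mu,\nu):=\inf_{\gamma\in\Pi(\mu^{\otimes m},\,\nu^{\otimes m})}\int c\,d\gamma\ \in[0,\infty].
$$

Let $\mu_n,\nu_n$ be the empirical measures of independent i.i.d. samples of size $n$ from $\mu,\nu$. The empirical loss $\widehat{\mathcal D}_d^{k,m}(\mu_n,\nu_n)$ is the optimal transport cost, for the cost $c$, between the uniform measures on $k$ mini-batches from each sample. When all $k=n^m$ index tuples are used, these uniform measures are $\mu_n^{\otimes m}$ and $\nu_n^{\otimes m}$. In that case,
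$$
\widehat{\mathcal D}_d^{k,m}(\mu_n,\nu_n)=\mathcal D_d^m(\mu_n,\nu_n). \tag{2}
$$

## 3. BoMb-OT as a Metric

We begin with the metric theorem and then turn to its statistical consequence.

### 3.1 Metric property of the population BoMb-OT

The following is Theorem 3.3 of Nguyen et al. (2022), with the permutation invariance and the finiteness condition spelled out.

**Theorem 3.1** (Metric property). *Suppose that $c$ is continuous and that $d$ is a metric on mini-batch measures. That is, $c$ is symmetric, satisfies the triangle inequality, and vanishes exactly when $P_x=P_y$. Then, for all probability measures $\mu,\nu,\eta$ on $\mathcal X$:*

*(a) $\mathcal D_d^m(\mu,\nu)=\mathcal D_d^m(\nu,\mu)$ and $\mathcal D_d^m(\mu,\mu)=0$;*

*(b) $\mathcal D_d^m(\mu,\nu)>0$ whenever $\mu\neq\nu$;*

*(c) $\mathcal D_d^m(\mu,\eta)\le\mathcal D_d^m(\mu,\nu)+\mathcal D_d^m(\nu,\eta)$.*

*Moreover, $\mathcal D_d^m(\mu,\nu)$ is finite if, for some $b\in\mathcal Z$, the function $c(\cdot,b)$ is integrable under both $\mu^{\otimes m}$ and $\nu^{\otimes m}$.*

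We prove Theorem 3.1 in Appendix A.1. For $d\in\{W_p,SW_p\}$, inequality (1) gives the integrability on $\mathcal P_p(\mathcal X)$. It also gives continuity, because $|c(x,y)-c(x',y')|\le c(x,x')+c(y,y')$. So in these cases $\mathcal D_d^m$ is a finite metric on $\mathcal P_p(\mathcal X)$. For general $d$, the value $+\infty$ must be allowed, in the original statement as well as here (Appendix B).

**Idea of the proof:** If $\mu(A)>\nu(A)$, then a mini-batch lies entirely in $A$ more often under $\mu$ than under $\nu$. Every plan must move this excess, and compactness bounds the cost of doing so from below. To compose two plans, we sort the middle mini-batches into small cells and make the two outer mini-batches independent given the cell.

**Comparison with the original proof:** The table lists what each step requires.

| Step | Nguyen et al. (2022) | Appendix A.1 |
|---|---|---|
| Optimal plan | Weak compactness of couplings (tightness and Prokhorov's theorem), Portmanteau theorem | Not needed |
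| Identity property | Optimal plan, matching permutations, product test functions | Two compact sets, from inner regularity |
| Triangle inequality | Gluing lemma (disintegration) | One explicit sum of product measures |

The original argument also shows that the infimum is attained. This is not part of the theorem, and we neither use nor reprove it.

### 3.2 Approximation by the empirical loss

Define $r_1(n):=n^{-1/2}$, $r_2(n):=n^{-1/2}\log(1+n)$, and $r_N(n):=n^{-1/N}$ for $N\ge3$.

**Theorem 3.2** (Approximation error). *Let $\mathcal X\subset\mathbb R^N$ be compact, $p\ge1$, $d\in\{W_p,SW_p\}$, and $k=n^m$ as in (2). Put $\Delta_n:=|\widehat{\mathcal D}_d^{k,m}(\mu_n,\nu_n)-\mathcal D_d^m(\mu,\nu)|$.*

*(i) There is a constant $C$, depending only on $N$ and $\mathcal X$, such that $\mathbb E\Delta_n\le C\,m^{1-1/p}\,r_N(n)$.*

*(ii) Fix $m$, and let $\mu=\nu$ be uniform on $\mathcal X=[0,1]^N$. Then $\Delta_n$ is not $\mathcal O_P(n^{-1})$ if $N=1$, and it is not $\mathcal O_P(n^{-1/2})$ if $N\ge2$.*

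We prove Theorem 3.2 in Appendix A.2. Theorem 3.4 of Nguyen et al. asserts, in every dimension, the rate $m^{1-1/p}n^{-1/N}$ for $W_p$ and the rate $m^{1-1/p}n^{-1/2}$ for $SW_p$. By Theorem 3.2, the first assertion is valid exactly when $N\ge3$, and the second exactly when $N=1$. In particular, slicing the mini-batch metric does not remove the curse of dimensionality.

## 4. Conclusion

We have derived the metric property of the population BoMb-OT from inner regularity and one explicit coupling. The argument covers every continuous mini-batch metric and all probability measures on a Borel subset of a Polish space. We have also identified the dimensions in which the previously stated approximation rates hold.

---

# Supplement to "On the Metric Property of Mini-batch Transportation: An Elementary Approach"

Appendix A proves the two theorems. Appendix B gives an example concerning finiteness.

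## A. Proofs

### A.1 Proof of Theorem 3.1

We use *inner regularity*: for a finite Borel measure on a Polish space, the measure of a Borel set is the supremum of the measures of its compact subsets (Kechris, 1995, Theorem 17.11). It applies to $\mathcal Z$, which is a Borel subset of a Polish space.

**(a) and finiteness.** Exchanging the two coordinates of a plan gives symmetry, and the diagonal plan has zero cost. Finiteness follows by integrating $c(x,y)\le c(x,b)+c(y,b)$ against the product plan.

**(b) Identity property.** Let $\mu\ne\nu$. Passing to a complement if necessary, choose a Borel set $A$ with $\mu(A)>\nu(A)$. Then
$$\mu^{\otimes m}(A^m)+\nu^{\otimes m}(\mathcal Z\setminus A^m)=\mu(A)^m+1-\nu(A)^m>1 .$$
By inner regularity, there are compact sets $K\subset A^m$ and $L\subset\mathcal Z\setminus A^m$ with
$$\kappa:=\mu^{\otimes m}(K)+\nu^{\otimes m}(L)-1>0 .$$
For $(x,y)\in K\times L$ we have $P_x(A)=1>P_y(A)$, so $c(x,y)>0$. Being continuous, $c$ has a minimum $\delta>0$ on $K\times L$. By the union bound, every plan gives $K\times L$ mass at least $\kappa$. Hence $\mathcal D_d^m(\mu,\nu)\ge\kappa\delta>0$.

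**(c) Triangle inequality.** Take $\gamma\in\Pi(\mu^{\otimes m},\nu^{\otimes m})$, $\gamma'\in\Pi(\nu^{\otimes m},\eta^{\otimes m})$, and $\varepsilon>0$. Let $(b_j)$ be a dense sequence in $\mathcal Z$. Since $c$ is continuous and vanishes on the diagonal, the open sets $\{y:c(y,b_j)<\varepsilon\}$ cover $\mathcal Z$. Removing from each set its predecessors gives a Borel partition $(B_j)$.

The measures $\alpha_j:=\gamma(\,\cdot\times B_j)$ and $\beta_j:=\gamma'(B_j\times\cdot\,)$ both have mass $w_j:=\nu^{\otimes m}(B_j)$. Therefore
$$
\pi:=\sum_{j:\,w_j>0}\frac{\alpha_j\otimes\beta_j}{w_j}
$$
has marginals $\sum_j\alpha_j=\mu^{\otimes m}$ and $\sum_j\beta_j=\eta^{\otimes m}$. Applying $c(x,z)\le c(x,b_j)+c(b_j,z)$ in the $j$-th term gives
$$
\begin{aligned}
\mathcal D_d^m(\mu,\eta)\le\int c\,d\pi
&\le\sum_j\Big[\int_{\mathcal Z\times B_j}c(x,b_j)\,d\gamma(x,y)+\int_{B_j\times\mathcal Z}c(b_j,z)\,d\gamma'(y,z)\Big]\\
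&\le\int c\,d\gamma+\int c\,d\gamma'+2\varepsilon .
\end{aligned}
$$
The last step holds because replacing $b_j$ by $y\in B_j$ changes each integrand by at most $\varepsilon$. Let $\varepsilon\to0$ and take the infimum over $\gamma$ and $\gamma'$. $\qquad\blacksquare$

### A.2 Proof of Theorem 3.2

**(i)** The reduction to $W_1$ is that of Nguyen et al. (2022). If $\pi\in\Pi(\mu_n,\mu)$, then $m$ independent draws from $\pi$ couple $\mu_n^{\otimes m}$ with $\mu^{\otimes m}$. So (1) gives $\mathcal D_d^m(\mu_n,\mu)\le m^{1-1/p}W_1(\mu_n,\mu)$, and likewise for $\nu$. By (2) and Theorem 3.1,
$$
\Delta_n\le m^{1-1/p}\big[W_1(\mu_n,\mu)+W_1(\nu_n,\nu)\big].
$$
Theorem 1 of Fournier & Guillin (2015), with transport exponent $1$ and moment exponent $3$, gives
$$\mathbb E\,W_1(\mu_n,\mu)\le C_N\Big(\int\|u\|^3\,d\mu(u)\Big)^{1/3}r_N(n).$$
The same holds for $\nu$. Since $\mathcal X$ is bounded, (i) follows.

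**(ii)** We first find $a=a(m,N)>0$ such that
$$c(x,y)\ge a\,W_1(P_x,P_y)\quad\text{for all }x,y\in\mathcal Z. \tag{3}$$
For $d=W_p$, take $a=1$. For $d=SW_p$, we discard nearly orthogonal directions, as Carrière et al. (2017) do for persistence diagrams. Choose $t>0$ with $\mathbb P(|\theta_1|<t)\le1/(2m^2)$. By rotation invariance and the union bound, with probability at least $1/2$,
$$|\langle\theta,x_i-y_j\rangle|\ge t\,\|x_i-y_j\|\quad\text{for all }i,j.$$
On this event $W_p(\theta\sharp P_x,\theta\sharp P_y)\ge t\,W_1(P_x,P_y)$. Thus (3) holds with $a=t/2$.

Now take any $\gamma\in\Pi(\mu_n^{\otimes m},\nu_n^{\otimes m})$, which has finite support. Averaging $W_1$-optimal plans between $P_x$ and $P_y$ against $\gamma$ produces a plan between $\mu_n$ and $\nu_n$. Since $\mathcal D_d^m(\mu,\nu)=0$, equations (2) and (3) give
$$\Delta_n\ge a\,W_1(\mu_n,\nu_n).$$
It remains to bound the right-hand side from below.

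- If $N=1$, then $W_1(\mu_n,\nu_n)$ is at least the absolute difference of the sample means. By the central limit theorem, this is not $\mathcal O_P(n^{-1})$.

- If $N=2$, the theorem of Ajtai et al. (1984) on two independent uniform samples in the unit square provides $a'>0$ such that $W_1(\mu_n,\nu_n)\ge a'\sqrt{(\log n)/n}$ with probability tending to one. This is not $\mathcal O_P(n^{-1/2})$.

- If $N\ge3$, let $v_N$ be the volume of the unit ball and put $\rho:=(2nv_N)^{-1/N}$. The balls of radius $\rho$ around the second sample cover volume at most $1/2$. Condition on that sample and apply Chebyshev's inequality. With probability at least $1-4/n$, at least $n/4$ points of the first sample lie outside these balls, and then $W_1(\mu_n,\nu_n)\ge\rho/4$. Since $\sqrt n\,\rho\to\infty$, this is not $\mathcal O_P(n^{-1/2})$. $\qquad\blacksquare$

## B. Additional materials

**Infinite values:** The metric and continuity assumptions alone do not make $\mathcal D_d^m$ finite on $\mathcal P_p(\mathcal X)$. Take $\mathcal X=\mathbb R$, $m=1$, and
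$$d(\alpha,\beta):=W_p(\alpha,\beta)+|e^{\bar\alpha}-e^{\bar\beta}|,$$
where the bar denotes the mean. This is a finite metric on $\mathcal P_p(\mathbb R)$, and $c(x,y)=|x-y|+|e^x-e^y|$ is continuous. Let $\mu$ be the standard exponential law and $\nu$ the uniform law on $[0,1]$. Both have moments of all orders, yet every plan costs at least $\int e^x\,d\mu(x)-e=\infty$.
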